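# Two-sided convergence thresholds for source seeking with robot swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acuaviva et al. proved that a rigid swarm of single integrators, steered by a weighted sum of its noise-free readings, approaches the maximum of an unknown field. Their hypothesis is that the gradient along the way, divided by the Hessian bound, exceeds a length that grows with the square of the swarm's aspect ratio. For the same control law and the same fields, we bound from both sides the smallest length that gives this guarantee. For every non-degenerate planar deployment, it lies between an explicit *bending radius* and that radius plus three swarm radii. In three dimensions, we determine it within a factor $O(N^3)$ for $N$ robots. Below our lower bounds, some field drives the swarm to infinity. As a consequence, any three or more survivors of a planar ring of radius $R$ have a threshold of at most $7R$, whereas the earlier condition can demand a length of order $N^2R$. Among planar deployments with a given minimum spacing, the regular polygon minimizes the worst threshold after losses within a factor of $28$.

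## I. Introduction

### A. Aim and objectives

A swarm that loses members, or that narrows to pass between obstacles, can end up long and thin. A useful source-seeking guarantee should tell us which of these shapes still work.

Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina [1] steer all the robots along one direction $L_\sigma$, computed from the field readings and the positions relative to the centroid. Their main result, [1, Theorem 1], gives convergence to a neighborhood of the source when

$$
\frac{K^{\min}_{\mathcal S}}{2M}>\varrho_0:=\frac{ND^3}{2\lambda_m}. \tag{1}
$$

Here $K^{\min}_{\mathcal S}$ is the smallest gradient norm in the region $\mathcal S$ to be crossed, and $2M$ bounds the Hessian. The swarm has $N$ robots in $\mathbb R^m$ and radius $D$, and $\lambda_m$ is the smallest eigenvalue of its scatter matrix. The condition becomes impossible to meet as the swarm flattens.

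We ask for the smallest length $\varrho^*$ that can replace $\varrho_0$, keeping the control law and the class of signals. For every non-degenerate deployment we prove

$$
\begin{aligned}
B\ \le\ &\varrho^*\le B+3D && (m=2),\\
\max\Big\{\frac B2,\frac{\tau D}{256N^3}\Big\}\ \le\ &\varrho^*\le B+3\tau D && (m=3),
\end{aligned}
$$

and also $\varrho^*\le\varrho_0/\sqrt m$. The bending radius $B$ and the flatness $\tau$ are explicit functions of the deployment.

In particular, a planar swarm that is symmetric about its long axis has $B=0$, so it can be made arbitrarily thin while keeping $\varrho^*\le3D$. Robots on a circle of radius $R$ have $B\le R$ whichever of them survive, provided at least three do. This leads to a convergence theorem with losses during the mission, in which the gradient bound must also hold for an explicit margin below the initial signal level.

### B. Literature review

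For equally spaced robots on a circle, $L_\sigma$ is proportional to the gradient estimate of [4]. The extension to general deployments is due to [1]. Constant-speed unicycles are treated in [2], [3], and [3] also distributes the computation. The proofs in [1], [2] show that the signal at the centroid increases. Simulations in [2] show nearly collinear swarms converging, which suggests that (1) is conservative. We know of no earlier converse to (1), nor of a guarantee for this law that remains uniform as $\lambda_m\to0$.

Other methods follow a least-squares estimate of the gradient [5], [6]. The error bounds in [6] involve the smallest singular value of a matrix of relative positions, and our Lemma 1 adapts that standard type of estimate. For linear interpolation on a triangle, the gradient error is known to be governed by the circumradius [7], [8]; see [9] for a related bound on simplex gradients. Those results motivate our treatment of rings. They do not settle the present question, because $L_\sigma$ is the least-squares gradient multiplied by a possibly ill-conditioned matrix. It can point downhill even when the estimate is accurate.

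We therefore use a smoothed signal as a Lyapunov function. The smoothing kernel is the zero-bias density of Goldstein and Reinert [10]. For Gaussian samples, the analogous reading of a covariance as an averaged gradient is Stein's lemma, which is familiar in ensemble optimization [11].

### C. Organization

Section II fixes the model and defines $\varrho^*$. Section III constructs the Lyapunov function and the signals on which the swarm escapes. Section IV proves the bounds and applies them to the loss of robots. Section V evaluates them on examples, and Section VI lists what remains open.

## II. Preliminaries and problem formulation

We use the model of [1]. There are $N$ robots with positions $p_i\in\mathbb R^m$, $m\in\{2,3\}$, and dynamics $\dot p_i=u_i$. Their centroid is $p_c$, and $x_i:=p_i-p_c$, so that $\sum_ix_i=0$.

**Definition 1.** The *deployment* is $x=(x_1,\dots,x_N)$. Its radius is $D:=\max_i\|x_i\|$. It is *non-degenerate* if $P:=\sum_ix_ix_i^T$ is positive definite.

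**Definition 2.** A *signal* is a $C^2$ function $\sigma:\mathbb R^m\to(0,\infty)$ that tends to zero at infinity, has its maximum $p_\sigma$ as its only critical point, and satisfies $\|\nabla\sigma\|\le K$ and $\|H_\sigma\|\le2M$ for some $K,M>0$. Here $H_\sigma$ is the Hessian.

**Problem 1.** For an unknown signal and a given $\epsilon>0$, achieve $\|p_c(t)-p_\sigma\|<\epsilon$ for all sufficiently large $t$.

For a function $f$, write $\ell_f(q):=\sum_if(q+x_i)x_i$. The control law of [1] is

$$
\dot p_i=\frac{L_\sigma(p_c,x)}{\|L_\sigma(p_c,x)\|},\qquad L_\sigma(p_c,x):=\frac{\ell_\sigma(p_c)}{ND^2}. \tag{2}
$$

It keeps $x$ constant. A *solution* is a 1-Lipschitz curve $p_c$ that obeys (2) at almost every time at which $L_\sigma\ne0$. This includes stopping at a zero of $L_\sigma$, as in [1].

A *shell* is a set $\mathcal S=\{q:a\le\sigma(q)\le b\}$ with $0<a\le b<\sigma(p_\sigma)$. It is compact, and $K^{\min}_{\mathcal S}:=\min_{\mathcal S}\|\nabla\sigma\|$ is positive. The swarm *crosses* $\mathcal S$ if every solution with $\sigma(p_c(0))\ge a$ has $\sigma(p_c(t))>b$ for all large $t$. Crossing solves Problem 1 when

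$$
b=\max_{\|q-p_\sigma\|\ge\epsilon}\sigma(q),\qquad a\le\min\{b,\sigma(p_c(0))\}. \tag{3}
$$

In [1], condition (1) is imposed on an annulus. An ascent argument confines the centroid by level sets, so we read that annulus as containing such a shell.

**Definition 3.** The *critical radius* $\varrho^*(x)$ is the infimum of the $\varrho\ge0$ such that the swarm crosses every shell of every signal with $K^{\min}_{\mathcal S}>2M\varrho$. The *escape radius* $\varrho^\infty(x)$ is the supremum of the $\varrho\ge0$ for which, for some signal and shell with $K^{\min}_{\mathcal S}>2M\varrho$, a solution starts in $\mathcal S$ and tends to infinity along a ray.

Clearly $\varrho^\infty\le\varrho^*$.

## III. The ascending direction

Fix a non-degenerate deployment. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $P$, with any choice of orthonormal eigenvectors $e_1,\dots,e_m$. Put

$$
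\xi_i:=e_1^Tx_i,\qquad \eta_i:=e_2^Tx_i,\qquad y_i:=x_i-\xi_ie_1 .
$$

We write $\|u\|_P^2:=u^TPu$ and $\langle u,v\rangle_*:=u^TP^{-1}v$, with associated norm $\|\cdot\|_*$. Then $|u^Tv|\le\|u\|_P\|v\|_*$ and $\|u\|_P\ge\sqrt{\lambda_m}\|u\|$. The matrix with columns $P^{-1/2}x_i$ has orthonormal rows, so for any real numbers $r_i$,

$$
\Big\|\sum_ir_ix_i\Big\|_*\le\Big(\sum_ir_i^2\Big)^{1/2}. \tag{4}
$$

Let $\mathcal F$ be the set of $\phi\in C^2(\mathbb R)$ with $|\phi''|\le1$.

**Definition 4.** The *bending radius* and the *flatness* of $x$ are

$$
B:=\frac1{\sqrt{\lambda_m}}\sup_{\phi\in\mathcal F}\Big\|\sum_i\phi(\xi_i)y_i\Big\|_*,\qquad
\tau:=\sqrt{\frac{\lambda_2+\dots+\lambda_m}{\lambda_m}}\ \ge1 .
$$

Since $\sum_iy_i=\sum_i\xi_iy_i=0$, the affine part of $\phi$ does not contribute, and $B$ is finite. In the plane $\tau=1$, and Taylor's formula with integral remainder gives

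$$
B=\frac1{\lambda_2}\sup_{\phi\in\mathcal F}\Big|\sum_i\phi(\xi_i)\eta_i\Big|
=\frac1{\lambda_2}\int_{-D}^{D}\Big|\sum_i\max\{\xi_i-s,0\}\,\eta_i\Big|\,ds. \tag{5}
$$

The integrand is piecewise linear. It vanishes if $x$ is symmetric about the axis $e_1$.

### A. A function that increases along $L_\sigma$

Dividing $\sigma$ by $2M$ does not change (2). In this subsection we therefore assume $\|H_\sigma\|\le1$. At a point $q$ we write $g=\nabla\sigma(q)$, $g_1=e_1^Tg$ and $\ell=\ell_\sigma(q)$.

**Lemma 1.** *Let $\varrho_1:=\frac12\big(\sum_i\|x_i\|^4/\lambda_m\big)^{1/2}$. If $\|g\|>\varrho_1$, then $g^T\ell>0$. Moreover, $\varrho_1\le\varrho_0/\sqrt m$.*

*Proof.* Taylor's formula gives $\ell=Pg+\sum_ir_ix_i$ with $|r_i|\le\|x_i\|^2/2$. By (4),

$$
g^T\ell\ge\|g\|_P\big(\|g\|_P-\sqrt{\lambda_m}\,\varrho_1\big)>0 .
$$

For the second claim, $\varrho_1\le\varrho_0\sqrt{\lambda_m/(ND^2)}$ and $m\lambda_m\le\operatorname{tr}P\le ND^2$. ∎

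*Remark 1.* Monotonicity of $\sigma$ cannot give a threshold that stays bounded for thin swarms. Take four robots at $(\pm1,\pm\varepsilon)$, and a field that equals $g^Tq+q_1^3/6$, up to a constant, on their rectangle. With $g=(-1/12,g_2)$, we get $g^T\ell=4\varepsilon^2g_2^2-1/36$ at the origin. Thus $L_\sigma$ points downhill for all $|g_2|<1/(12\varepsilon)$.

To get past this obstacle, we average the signal along the long axis. Let

$$
h(s):=\frac1{\lambda_1}\sum_{i:\,\xi_i>s}\xi_i,\qquad V(q):=\int\sigma(q+se_1)h(s)\,ds .
$$

This $h$ is the zero-bias density [10] of the $\xi_i$. Because $\sum_i\xi_i=0$, it is nonnegative and vanishes outside $[\min_i\xi_i,\max_i\xi_i]$. Integrating term by term gives, for $f\in C^1(\mathbb R)$,

$$
\int f'(s)h(s)\,ds=\frac1{\lambda_1}\sum_if(\xi_i)\xi_i. \tag{6}
$$

The choices $f=s$, $s|s|/2$ and $s^3/3$ give $\int h=1$, $\int|s|h\le D/2$ and $\int s^2h\le D^2/3$.

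**Lemma 2.** *Let $v=\nabla V(q)$ and $v_1=e_1^Tv$. Then*

$$
\|v-g\|\le D/2,\qquad |V(q)-\sigma(q)|\le|g_1|D/2+D^2/6, \tag{7}
$$

*and*

$$
\ell=P\big(g+(v_1-g_1)e_1\big)+E,\qquad\|E\|_*\le\sqrt{\lambda_m}\,(B+\tau D). \tag{8}
$$

*Proof.* The bounds (7) follow from Taylor's formula and the moments of $h$. For (8), put $\phi(s)=\sigma(q+se_1)$, which belongs to $\mathcal F$. The segment from $q+\xi_ie_1$ to $q+x_i$ stays within distance $D$ of $q$. Hence

$$
\sigma(q+x_i)=\phi(\xi_i)+g^Ty_i+r_i,\qquad |r_i|\le D\|y_i\| .
$$

Multiply by $x_i$ and sum. By (6), $\sum_i\phi(\xi_i)\xi_i=\lambda_1v_1$. Also $\sum_i(g^Ty_i)x_i=P(g-g_1e_1)$. This gives the identity in (8) with

$$
E=\sum_i\phi(\xi_i)y_i+\sum_ir_ix_i .
$$

The bound on $E$ follows from Definition 4, inequality (4) and $\sum_i\|y_i\|^2=\tau^2\lambda_m$. ∎

Where $|g_1|$ is large, $V$ may differ greatly from $\sigma$, so we blend the two. Choose $\psi\in C^1(\mathbb R)$ with $0\le\psi'\le1$, $|\psi|\le D^2$, and $\psi(s)=s$ for $|s|\le2D^2/3$. Define

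$$
U:=\sigma+\psi(V-\sigma).
$$

**Lemma 3.** *We have $|U-\sigma|\le D^2$ everywhere, and $\nabla U(q)^T\ell>0$ whenever $\|g\|>B+2\tau D$.*

*Proof.* The first claim holds by construction. Put $r=B+\tau D$, so that $\|g\|>r+\tau D\ge r+D$.

We first show that $v^T\ell>0$. By (8), $\ell=P(v+z)+E$, where $z$ is the component of $g-v$ orthogonal to $e_1$. By (7), $\|z\|_P\le\sqrt{\lambda_2}\,D/2\le\sqrt{\lambda_m}\,\tau D/2$. Therefore

$$
v^T\ell\ge\|v\|_P\big(\|v\|_P-\|z\|_P-\|E\|_*\big)
\ge\sqrt{\lambda_m}\,\|v\|_P\Big(\|g\|-\frac D2-\frac{\tau D}2-r\Big)>0 .
$$

If $|g_1|\le D$, then $|V(q)-\sigma(q)|\le2D^2/3$ by (7). In that case $\nabla U(q)=v$ and we are done.

If $|g_1|>D$, use (7), (8) and $2|g^TE|\le\|g\|_P^2+\lambda_mr^2$ to get

$$
\begin{aligned}
2g^T\ell&\ge\|g\|_P^2-\lambda_1D|g_1|-\lambda_mr^2\\
&\ge\lambda_1|g_1|(|g_1|-D)+\lambda_m\big(\|g\|^2-g_1^2-r^2\big)\\
&\ge\lambda_m\big(\|g\|(\|g\|-D)-r^2\big)>0 .
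\end{aligned}
$$

Since $\nabla U(q)$ is a convex combination of $g$ and $v$, the claim follows. ∎

### B. Signals on which the swarm escapes

Our lower bounds come from a corrugated ramp whose grooves carry the swarm downhill. The next lemma turns such a ramp into a signal in the sense of Definition 2, with an arbitrarily small loss in the constants.

**Lemma 4.** *Let $n$ be a unit vector, $\phi\in\mathcal F$ and $\gamma\in\mathbb R^m$. Put $F(q)=\gamma^Tq+\phi(n^Tq)$ and $d=\ell_F(0)$. If $n^Td=0$ and $\gamma^Td<0$, then*

$$
\varrho^\infty\ge\kappa:=\|\gamma-(n^T\gamma)n\| .
$$

*Proof.* Moving the $n$-component of $\gamma$ into $\phi$ changes neither $F$ nor $\gamma^Td$. So let $\gamma=\kappa\nu$, where $\nu\perp n$ is a unit vector and $\kappa>0$.

Without changing $d$, we may assume that $\phi(0)=0$ and that $\phi$ has compact support. For the latter, let $\phi''$ fall to zero outside $[-D,D]$, and multiply the resulting affine tails by a sufficiently wide cutoff.

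Put $\hat d=d/\|d\|$, $c=-\nu^T\hat d>0$ and $\Gamma=\{t\hat d:t\ge0\}$.

*Step 1: a hill that is affine near $\Gamma$.* Write $q=y+z\nu$ with $y\perp\nu$. Choose smooth functions $\alpha,\beta,\omega$ on $\mathbb R$, with bounded first and second derivatives, such that:

- $\alpha(z)=z$ for $z\le2$, $\alpha(z)=6-z$ for $z\ge4$, $\alpha'>0$ for $z<3$, and $\alpha'<0$ for $z>3$;
- $\beta(s)=0$ for $s\le0$, $\beta'>0$ for $s>0$, and $\beta(s)=2s-1$ for $s\ge1$;
- $\omega\ge1$, $\omega$ is constant on $[-1,2]$, $\omega=1$ on $[3,\infty)$, and $\omega(z)\ge2+(1-z)/c$ for $z\le1$.

Define

$$
\Psi(q):=\alpha(z)-\beta\big(\sqrt{1+\|y\|^2}-\omega(z)\big).
$$

This function has bounded first and second derivatives and tends to $-\infty$ at infinity. It has three further properties.

(a) *$\Psi=z$ within distance $1$ of $\Gamma$.* If $\|q-t\hat d\|\le1$ with $t\ge0$, then $z\le1-ct$. Hence $\sqrt{1+\|y\|^2}\le2+t\le\omega(z)$.

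(b) *Its only critical point is $3\nu$.* The $y$-gradient vanishes only if $y=0$ or the argument of $\beta$ is nonpositive, and the first case implies the second. Then $\partial_z\Psi=\alpha'(z)$. This forces $z=3$, hence $\omega=1$ and $y=0$.

(c) *$\|\nabla\Psi\|\ge1$ where $|\Psi|\le1$.* If the $\beta$ term is at least $1$, then $\sqrt{1+\|y\|^2}\ge2$, and the $y$-gradient has norm at least $\sqrt3$. Otherwise $-1\le\alpha(z)<2$, so $\omega'(z)=0$ and $|\partial_z\Psi|=1$.

*Step 2: adding the grooves.* For $\Lambda\ge3D$, put $\Phi(q)=\kappa\Lambda\Psi(q/\Lambda)$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ within distance $\Lambda/3$ of $\Gamma$ and supported within distance $\Lambda$ of $\Gamma$. We can choose it with first derivatives $O(\Lambda^{-1})$ and second derivatives $O(\Lambda^{-2})$. By (a), $\Phi(q)=\gamma^Tq$ on $\operatorname{supp}\chi$.

For $\zeta\perp\hat d$ and $\delta>0$, define

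$$
f_\zeta(q):=\chi(q)\big(\phi(n^Tq)+\zeta^Tq\big),\qquad
\sigma:=\exp(\delta\Phi)\,(\delta^{-1}+f_\zeta).
$$

Fix $0<\mu<\kappa$. Since $\phi$ and $\phi'$ are bounded and $\nu\perp n$, we can fix $\Lambda$ so large that

$$
\|H_{\Phi+f_0}\|\le1+\mu\ \text{ on }\mathbb R^m,\qquad
\nu^T\nabla(\Phi+f_0)\ge\kappa-\mu\ \text{ on }\operatorname{supp}\chi. \tag{9}
$$

From now on we let $\delta\to0$.

*Step 3: the trajectory.* We have $\ell_\sigma(0)=d_\delta+P_\delta\zeta$, where

$$
d_\delta=\sum_i\exp(\delta\gamma^Tx_i)\big(\delta^{-1}+\phi(n^Tx_i)\big)x_i\to d,\qquad
P_\delta=\sum_i\exp(\delta\gamma^Tx_i)x_ix_i^T\to P .
$$

The compression of $P$ to $\hat d^\perp$ is positive definite. Hence some $\zeta=\zeta(\delta)\perp\hat d$, with $\zeta(\delta)\to0$, cancels the component of $\ell_\sigma(0)$ orthogonal to $\hat d$. For small $\delta$, the vector $\ell_\sigma(0)$ is then a positive multiple of $\hat d$.

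Because $n$ and $\zeta$ are orthogonal to $\hat d$,

$$
\ell_\sigma(t\hat d)=\exp(\delta t\,\gamma^T\hat d)\,\ell_\sigma(0)\qquad\text{for }t\ge0 .
$$

So $p_c(t)=t\hat d$ solves (2).

*Step 4: $\sigma$ is a signal with the required constants.* On $\operatorname{supp}\chi$ we have $|\zeta^Tq|\le\Lambda\|\zeta\|$. Thus $f_\zeta\to f_0$ uniformly together with two derivatives. It follows that, uniformly on $\mathbb R^m$,

$$
\nabla\sigma=\exp(\delta\Phi)\big(\nabla(\Phi+f_0)+o(1)\big),\qquad
H_\sigma=\exp(\delta\Phi)\big(H_{\Phi+f_0}+o(1)\big).
$$

For small $\delta$, the function $\sigma$ is positive and tends to zero at infinity. By (9), it has no critical point on $\operatorname{supp}\chi$. Elsewhere it equals $\delta^{-1}\exp(\delta\Phi)$, so by (b) its only critical point is $3\Lambda\nu$. Since $\Phi$ is bounded above, $\sigma$ is a signal with $2M\le1+\mu+o(1)$.

Take $a=\delta^{-1}\exp(-\delta\kappa\Lambda)$ and $b=\delta^{-1}\exp(\delta\kappa\Lambda)$. These levels define a shell because $\alpha(3)>1$, and the shell contains the origin. On it, $\exp(\delta\Phi)\to1$ uniformly. Using (9) on $\operatorname{supp}\chi$ and (c) elsewhere, we obtain $K^{\min}_{\mathcal S}\ge\kappa-\mu-o(1)$. Hence $\varrho^\infty\ge(\kappa-\mu)/(1+\mu)$, and $\mu$ is arbitrarily small. ∎

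We now optimize the slope $\gamma$.

**Lemma 5.** *Let $n$ be a unit vector, $\phi\in\mathcal F$, $w=\sum_i\phi(n^Tx_i)x_i$, and $0\ne u\perp n$. Then*

$$
\varrho^\infty\ge\frac{|\langle u,w\rangle_*|}{\|u\|}. \tag{10}
$$

*If also $n\perp e_m$, then*

$$
\varrho^\infty\ge\frac{|\langle u,w\rangle_*|}{2\sqrt{\lambda_m}\,\|u\|_*}. \tag{11}
$$

*Proof.* Let $\bar w$ be the projection of $w$ onto the hyperplane $\{q:n^Tq=0\}$, orthogonal with respect to $\langle\cdot,\cdot\rangle_*$. We may assume $\bar w\ne0$. Take $u'\perp n$ with $\|u'\|_*=1$ and $\langle u',w\rangle_*\ge0$. For $0<s<\|\bar w\|_*/2$, set

$$
d=\bar w/2-su',\qquad\gamma=P^{-1}(d-w).
$$

The corresponding ramp satisfies $\ell_F(0)=P\gamma+w=d\perp n$, and

$$
\gamma^Td=s^2-\|\bar w\|_*^2/4<0,\qquad-\gamma^Tu'=s+\langle u',w\rangle_*/2 .
$$

Apply Lemma 4 with $\kappa\ge|\gamma^Tu'|/\|u'\|$, and let $s\to\|\bar w\|_*/2$. This gives

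$$
\varrho^\infty\ge\frac{\|\bar w\|_*+\langle u',w\rangle_*}{2\|u'\|}.
$$

Finally, $\|\bar w\|_*\ge|\langle u,w\rangle_*|/\|u\|_*$. The choice $u'=\pm u/\|u\|_*$ proves (10), and $u'=\pm\sqrt{\lambda_m}\,e_m$ proves (11). ∎

## IV. Source seeking with single-integrator robots

### A. Fixed deployments

**Theorem 1.** *Let $m\in\{2,3\}$, let $x$ be non-degenerate, and let $\mathcal S=\{a\le\sigma\le b\}$ be a shell of a signal with*

$$
K^{\min}_{\mathcal S}>2M\min\{\varrho_1,\ B+3\tau D\}. \tag{12}
$$

*Then the swarm (2) crosses $\mathcal S$. Every solution with $\sigma(p_c(0))\ge a$ also satisfies $\sigma(p_c(t))\ge a-4MD^2$ for all $t\ge0$. In particular, (2) solves Problem 1 if (12) holds on a shell of the form (3).*

*Proof.* Normalize so that $2M=1$. We claim that there are numbers $0\le\Delta\le D^2$ and $\mu>0$, and a $C^1$ function $J$ with $|J-\sigma|\le\Delta$, such that

$$
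\mathcal S':=\{a-2\Delta-\mu\le\sigma\le b+2\Delta+\mu\}
$$

is a shell on which $\nabla J^T\ell_\sigma>0$.

If $K^{\min}_{\mathcal S}>\varrho_1$, take $J=\sigma$ and $\Delta=0$. Lemma 1 gives the inequality on $\mathcal S$, and compactness extends it to $\mathcal S'$ for small $\mu$.

If $K^{\min}_{\mathcal S}>B+3\tau D$, take $J=U$, $\Delta=D^2$ and $\mu=D^2/2$. Follow a gradient line from a point of $\mathcal S$, in either direction. At arc length $s\le D$, the gradient norm is at least $K^{\min}_{\mathcal S}-s>0$. Over a length $D$, the signal therefore changes by at least

$$
K^{\min}_{\mathcal S}D-D^2/2>5D^2/2=2\Delta+\mu .
$$

Starting at the levels $a$ and $b$, we see that the two extreme levels of $\mathcal S'$ lie in $(0,\sigma(p_\sigma))$. So $\mathcal S'$ is a shell. Each of its points is joined to $\mathcal S$ by a gradient line, and by the same estimate this line has length at most $D$. Hence $\|\nabla\sigma\|\ge K^{\min}_{\mathcal S}-D>B+2\tau D$ on $\mathcal S'$. Lemma 3 now proves the claim.

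By compactness, $\nabla J^T\ell_\sigma/\|\ell_\sigma\|\ge c_0>0$ on $\mathcal S'$. Thus $J(p_c(t))$ increases at rate at least $c_0$ for almost every $t$ at which its value lies in $[a-\Delta-\mu,\ b+\Delta+\mu]$. It starts at or above $a-\Delta$, so it never falls below that value. After a finite time it stays at or above $b+\Delta+\mu$.

Consequently $\sigma(p_c(t))\ge a-2D^2$ always, and $\sigma(p_c(t))\ge b+\mu$ eventually. Undoing the normalization turns $2D^2$ into $4MD^2$. ∎

*Remark 2.* By Lemma 1, condition (12) is strictly weaker than (1) for every deployment. The proof uses the Hessian bound only within distance $2D$ of $\mathcal S$, or within distance $D$ when $\varrho_1$ is used. So $M$ may be replaced by a local bound, as in [1].

**Theorem 2.** *For every non-degenerate deployment with $m\in\{2,3\}$,*

$$
\max\Big\{\frac{B}{m-1},\ \frac{\tau D}{256N^3}\Big\}\ \le\ \varrho^\infty\ \le\ \varrho^*\ \le\ B+3\tau D .
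$$

*In particular, $B\le\varrho^*\le B+3D$ in the plane. In both dimensions, $B+3\tau D\le(2+768N^3)\,\varrho^*$.*

*Proof.* The upper bound is Theorem 1.

For the term in $B$, use Lemma 5 with $n=e_1$. If $m=2$, take $u=e_2$ in (10) and compare with (5). If $m=3$, take $u=\sum_i\phi(\xi_i)y_i$ in (11), whenever this vector is nonzero; then $\langle u,w\rangle_*=\|u\|_*^2$. The supremum over $\phi$ gives $B$ and $B/2$, respectively.

For the term in $\tau D$, we tilt the grooves. Given $\phi_0\in\mathcal F$ and $\theta\in[0,1]$, use Lemma 5 with

$$
n=\frac{e_1+\theta e_2}{\sqrt{1+\theta^2}},\qquad u=e_2-\theta e_1,\qquad\phi(s)=\tfrac12\phi_0\big(\sqrt{1+\theta^2}\,s\big).
$$

Then $\langle u,w\rangle_*=G(\theta)/2$, where

$$
G(\theta):=\sum_i\phi_0(\xi_i+\theta\eta_i)\Big(\frac{\eta_i}{\lambda_2}-\frac{\theta\xi_i}{\lambda_1}\Big).
$$

For $m=2$, apply (10) with $\|u\|\le\sqrt2$. For $m=3$, apply (11) with $\|u\|_*^2\le2/\lambda_2$ and $\tau^2\le2\lambda_2/\lambda_3$. In both cases

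$$
\varrho^\infty\ge\tau|G(\theta)|/8. \tag{13}
$$

By mollification, (13) also holds for every $\phi_0$ whose derivative is 1-Lipschitz.

Choose $\phi_0'(s)=\min_i|s-\xi_i|$. Then $|\phi_0(\xi_i+\theta\eta_i)-\phi_0(\xi_i)|\le\theta^2\eta_i^2/2$. Since $\sum_i\eta_i^2\big(|\eta_i|/\lambda_2+|\xi_i|/\lambda_1\big)\le2D$, identity (6) gives

$$
G(0)-G(\theta)\ge\theta W-\theta^2D,\qquad W:=\int\phi_0'h. \tag{14}
$$

It remains to bound $W$ from below. There are fewer than $N$ gaps between consecutive distinct values of the $\xi_i$. On the $j$-th gap, of length $l_j$, the density $h$ is a constant $h_j$. Because $\lambda_1\ge D^2$,

$$
h_j\le\frac{\sum_i|\xi_i|}{2\lambda_1}\le\frac{\sqrt N}{2\sqrt{\lambda_1}}\le\frac{\sqrt N}{2D}.
$$

Using $\sum_jh_jl_j=1$ and the Cauchy–Schwarz inequality, we obtain

$$
W=\frac14\sum_jh_jl_j^2\ge\frac1{4\sum_jh_j}\ge\frac D{2N^{3/2}} .
$$

With $\theta=N^{-3/2}/4$, the right side of (14) is at least $D/(16N^3)$. So $|G(0)|$ or $|G(\theta)|$ is at least $D/(32N^3)$, and (13) completes the proof. ∎

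### B. Loss of robots

In this subsection $m=2$. A lost robot is dropped from both $p_c$ and $L_\sigma$, and the survivors continue with (2).

**Proposition 1.** *Any three or more distinct points on a circle of radius $R$ form a non-degenerate deployment with $B\le R$ and $\varrho^*\le B+3D\le7R$.*

*Proof.* We use Jacobi's classical device of writing a least-squares coefficient as an average over interpolating subsets. For $\phi\in\mathcal F$, let $X$ and $Y$ be the matrices with rows $(1,\xi_i,\eta_i)$ and $(1,\xi_i,\phi(\xi_i))$. Then $\det X^TX=N\lambda_1\lambda_2$ and $\det X^TY=N\lambda_1\sum_i\phi(\xi_i)\eta_i$. By the Cauchy–Binet formula, with $I$ running over the triples of robots,

$$
\frac1{\lambda_2}\sum_i\phi(\xi_i)\eta_i=\frac{\sum_I\det X_I\det Y_I}{\sum_I(\det X_I)^2}.
$$

Each triple is a proper triangle, with sides $s_1,s_2,s_3$ and area $s_1s_2s_3/(4R)$. Hence $|\det X_I|=s_1s_2s_3/(2R)$.

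Second divided differences of $\phi$ are at most $1/2$ in modulus. Therefore

$$
|\det Y_I|\le\frac12\prod_{i<j\in I}|\xi_i-\xi_j|\le\frac{s_1s_2s_3}2=R\,|\det X_I| .
$$

By (5), $B\le R$. The centroid lies in the disc, so $D\le2R$, and Theorem 1 gives the last claim. ∎

Losses during the mission make the centroid jump. The next result accounts for this with a margin at the lower level of the shell. The required gradient is still independent of $N$.

**Theorem 3.** *Let $N$ robots start at distinct points of a circle of radius $R$. Suppose that arbitrary groups of robots are lost at $k$ arbitrary instants, and that at least three robots are never lost. If a shell $\mathcal S=\{a\le\sigma\le b\}$ satisfies*

$$
K^{\min}_{\mathcal S}>14MR,\qquad a\le\min\{\sigma(p_c(0)),b\}-2KR\ln N-16kMR^2,
$$

*then $\sigma(p_c(t))>b$ for all large $t$. With $b$ as in (3), the survivors solve Problem 1.*

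*Proof.* The survivors always lie on a translate of the initial circle. By Proposition 1, their deployment satisfies (12) on every shell contained in $\mathcal S$. Let $Q(t)=\min\{\sigma(p_c(t)),b\}$.

Removing one of $j$ robots moves the centroid by at most $2R/j$. A simultaneous loss is a sequence of such removals. All the jumps together therefore lower $Q$ by at most $2KR\sum_{j=4}^N1/j\le2KR\ln N$.

Consider an interval without losses that starts at a time $t_0$ with $Q(t_0)\ge a$. Theorem 1, applied to $\{Q(t_0)\le\sigma\le b\}$, shows that $Q$ falls by at most $4MD^2\le16MR^2$ on this interval.

By induction, $Q\ge a$ at the start of every interval, including the one after the last loss. Theorem 1 applied to that interval gives the result. ∎

A regular $N$-gon with side $s_0$ has radius $R_N=s_0/(2\sin(\pi/N))$. By Proposition 1, any three or more of its robots have $\varrho^*\le7R_N$. No deployment with the same minimum spacing improves on this by more than a factor of $28$.

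**Proposition 2.** *Among any $N\ge3$ robots in the plane with pairwise distances at least $s_0$, there are three that are collinear or have $\varrho^*\ge R_N/4$.*

*Proof.* Suppose that no three are collinear. We first recall an elementary angle argument. Some vertex of the convex hull has interior angle at most $(N-2)\pi/N$. The rays to the other robots divide this angle into $N-2$ parts, one of which is at most $\pi/N$. By the law of sines, the corresponding triangle has circumradius $R'\ge R_N$.

Apply (10) to these three robots, with $\phi(s)=s^2/2$ and a unit vector $u\perp n$. The vector $P^{-1}w$ is the gradient of the affine function that interpolates $\phi(n^Tq)$ at the vertices. Let $\vartheta$ be the direction angle of $n$, and let $\vartheta_1,\vartheta_2,\vartheta_3$ be those of the sides. Cramer's rule gives

$$
|\langle u,w\rangle_*|=\frac{\prod_{i<j}|n^T(x_i-x_j)|}{4\cdot\text{area}}=R'\Big|\prod_{j=1}^3\cos(\vartheta-\vartheta_j)\Big| .
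$$

The product of cosines equals $\frac14\cos(3\vartheta-\sum_j\vartheta_j)$ plus first harmonics in $\vartheta$. Averaging over the three angles at which this cosine equals $1$ cancels the first harmonics. So the product is at least $1/4$ for some $\vartheta$, and $\varrho^*\ge R'/4$. ∎

Collinear survivors are no better, since their $L_\sigma$ is always parallel to their line.

## V. Numerical examples

The table compares (1) with our bounds for three thin planar deployments. The entries are evaluated from closed forms; no simulation is involved.

| Deployment | $\varrho_0$ from [1] | $B$ | Proved range of $\varrho^*$ |
|---|---|---|---|
| Rectangle $(\pm1,\pm0.01)$ | $\approx5{,}000$ | $0$ | at most $3.01$ |
| Triangle $(\pm1,0)$, $(0,0.01)$ | $\approx22{,}500$ | $50$ | $[50,\ 53.01]$ |
| Two neighbors and the opposite vertex of a regular $251$-gon of radius $1$ | $\approx11{,}300$ | $0$ | $[1/4,\ 4]$ |

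The first and third deployments are symmetric about their long axes. For the triangle of height $\varepsilon$, formula (5) gives $B=1/(2\varepsilon)$, while $\varrho_0=9D^3/(4\varepsilon^2)$. As a rectangle and this triangle flatten, one threshold stays bounded and the other diverges. The aspect ratio alone therefore does not determine $\varrho^*$.

For a regular $N$-gon of radius $R$ with $N$ odd, the three survivors in the last row have

$$
\varrho_0=\frac{2R\,(1+\cos(\pi/N))^3}{9\sin^2(\pi/N)}\sim\frac{16}{9\pi^2}N^2R ,
$$

whereas $R/4\le\varrho^*\le4R$ for every such $N$.

In three dimensions, symmetry does not always suffice. Eight robots at $(\pm1,\pm\varepsilon,\pm\varepsilon)$, with $\varepsilon<1$, have $B=0$ and $\tau=\sqrt2$, so $\varrho^*\le3\sqrt2\,D$. Eight robots at $(\pm1,\pm1,\pm\varepsilon)$ also have $B=0$, but Theorem 2 gives $\varrho^*=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

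## VI. Conclusions and future work

For a rigid, non-degenerate planar swarm following (2), the worst-case convergence threshold equals the bending radius up to an additive $3D$. A ring keeps this threshold proportional to its radius under any loss that leaves three robots.

In three dimensions, our bounds can differ by a factor of order $N^3$, and we do not know the best dependence on $N$. We also do not know whether the margin in Theorem 3 can be made independent of $N$ and $k$, or which spatial deployments best withstand losses. All the results assume exact readings and actuation. Thin swarms should be more sensitive to noise, and a two-sided threshold for that setting remains open.

## References

[1] A. Acuaviva, J. Bautista, W. Yao, J. Jimenez, and H. Garcia de Marina, "Resilient source seeking with robot swarms," in *Proc. 63rd IEEE Conference on Decision and Control*, 2024, pp. 57–63. arXiv:2309.02937.

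[2] A. Acuaviva, H. Garcia de Marina, and J. Jimenez, "Source-seeking problem with robot swarms," arXiv:2408.10152, 2024.

[3] J. Bautista et al., "Fully distributed and resilient source seeking for robot swarms," arXiv:2410.15921, 2024.

[4] L. Briñón-Arranz, L. Schenato, and A. Seuret, "Distributed source seeking via a circular formation of agents under communication constraints," *IEEE Transactions on Control of Network Systems*, vol. 3, no. 2, pp. 104–115, 2016.

[5] P. Ögren, E. Fiorelli, and N. E. Leonard, "Cooperative control of mobile sensor networks: Adaptive gradient climbing in a distributed environment," *IEEE Transactions on Automatic Control*, vol. 49, no. 8, pp. 1292–1302, 2004.

[6] E. Michael, C. Manzie, T. A. Wood, D. Zelazo, and I. Shames, "Gradient free cooperative seeking of a moving source," arXiv:2201.00446, 2022.

[7] K. Kobayashi and T. Tsuchiya, "A priori error estimates for Lagrange interpolation on triangles," *Applications of Mathematics*, vol. 60, no. 5, pp. 485–499, 2015.

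[8] V. Kučera, "Several notes on the circumradius condition," *Applications of Mathematics*, vol. 61, no. 3, pp. 287–298, 2016.

[9] A. G. Marchetti and D. Bonvin, "Interpolation-based gradient-error bounds for use in derivative-free optimization of noisy functions," arXiv:2507.19661, 2025.

[10] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Annals of Applied Probability*, vol. 7, no. 4, pp. 935–952, 1997.

[11] P. N. Raanes, A. S. Stordal, and R. J. Lorentzen, "Review of ensemble gradients for robust optimisation," arXiv:2304.12136, 2023.
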